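# Solving Infinite Win–Lose Games with Polynomially Many Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many best responses are needed to solve a possibly infinite game with payoffs in $\{0,1\}$. For zero-sum games of Littlestone dimension $d$, the best previous bound for finding an $\varepsilon$-equilibrium was $2^{O(d/\varepsilon^2)}$. We give a randomized algorithm that uses $(2/\varepsilon)^{O(d)}$ best responses, which is polynomial in $1/\varepsilon$ for every fixed $d$. A similar bound holds for coarse correlated equilibria of multiplayer games. The zero-sum bound persists when the opponent's oracle is weakened to a verifier that returns arbitrary counterexamples. For that model we prove a matching lower bound, so its oracle complexity is $(2/\varepsilon)^{\Theta(d)}$.

## Introduction

A learned policy is often required to succeed in every environment that an opponent might choose. The resulting game is usually too large to write down. What is available is a training procedure that finds a good policy against a given distribution of environments, and a testing procedure that finds a bad environment for a given mixture of policies. Alternating between such procedures underlies the double oracle method (McMahan, Gordon, and Blum 2003), its use in multi-agent reinforcement learning (Lanctot et al. 2017), and counterexample-guided synthesis (Solar-Lezama et al. 2006). Both procedures are expensive, so the number of calls matters.

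Some assumption on the game is necessary, since "name the larger number" has no approximate equilibrium. Finite Littlestone dimension suffices, and it yields online learning algorithms that converge to equilibrium (Hanneke, Livni, and Moran 2021; Daskalakis and Golowich 2022). Those algorithms need access to the entire strategy class. Assos et al. (2023) showed that best responses are enough. In dimension $d$, their variants of the double oracle method take $2^{O(d/\varepsilon^2)}$ iterations for zero-sum games and $2^{O(kd/\varepsilon^3)}$ iterations for coarse correlated equilibria of $k$-player games. Their alternative bounds in terms of threshold dimension are also exponential in $1/\varepsilon$. Exponential dependence on $d$ is expected from the lower bounds of Hazan and Koren (2016). Whether the exponential dependence on $1/\varepsilon$ is necessary has, to our knowledge, remained open even for constant $d$.

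Oracle-based online classification is better understood. Kozachinskiy and Steifer (2024) obtain $O(256^d)$ mistakes with a consistent oracle, and Attias, Hanneke, and Ramaswami (2026) obtain agnostic guarantees from consistency queries. Two obstacles separate these results from games. A classifier may predict with a rule outside the class, whereas a player must use a mixture of actual strategies. A consistency query may also prescribe both labels, whereas a best-response query can only ask for wins. It cannot ask for a strategy that loses against a specified opponent.

This work overcomes both obstacles. We maintain a pool of strategies and enlarge it with best responses to reweighted samples of past counterexamples. If the average regret fails to fall between two time scales, some strategy must be nearly optimal on most of the shorter intervals. Near-optimality lets us recover its losses as well as its wins. A vote over the pool then predicts its behavior on a later interval, and further queries turn that prediction into playable strategies.

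Our main contribution is an algorithm that uses $(2/\varepsilon)^{O(d)}$ oracle calls. It reduces the exponent of Assos et al. from $d/\varepsilon^2$ to $d\log(2/\varepsilon)$, and it removes the number of players from the exponent for coarse correlated equilibria. We also show that the new exponent is optimal when counterexamples come from an arbitrary verifier.

## Problem Formulation and Methodology

A game is a function $u:X\times Y\to\{0,1\}$. The row player maximizes $u$ and the column player minimizes it. We identify a row $x$ with its winning set $h=\{y:u(x,y)=1\}$, and write $H$ for the class of these sets. All distributions have finite support. The payoff of $h$ against a distribution $\mu$ on $Y$ is $\mu(h)$. For a mixture $p$ of rows, put $p(y)=\Pr_{h\sim p}[y\in h]$. A pair $(p,q)$ is an *$\varepsilon$-equilibrium* if
$$\max_{h\in H}q(h)-\min_{y\in Y}p(y)\le\varepsilon .$$
We write $\operatorname{gap}_\mu(g)=\max_{h\in H}\mu(h)-\mu(g)$. The *distance* between sets $f$ and $g$ under $\mu$ is $\mu(f\triangle g)$. A family is *$\alpha$-separated* if its pairwise distances exceed $\alpha$.

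The Littlestone dimension of $H$ is the largest depth of a complete binary tree, with internal nodes labeled by columns, in which every root-to-leaf pattern of wins and losses is realized by a row. The algorithm is given an upper bound $d\ge1$ on this dimension, which also bounds the VC dimension.

A *best-response oracle with tolerance $\tau$* receives $\mu$ and returns any $h$ with $\operatorname{gap}_\mu(h)\le\tau$. The column oracle is defined symmetrically. A *verifier* for a target value $v$ is weaker than a column oracle. Given $p$, it returns any $y$ with $p(y)<v-\varepsilon$, and accepts if there is none. The algorithm starts with one row $h_0$. It may evaluate, submit, and output only strategies that it has received.

We construct an online learner for the row player. In each round the learner chooses a mixture of rows and then sees a distribution on columns, which may be chosen adaptively. Its *average regret* is the average payoff of the best fixed row minus its own average payoff. The learner uses a resolution $\eta\le1/2$, which is a power of two, and a repetition count $R$. We assume $\tau\le\eta/200$.

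Given nonnegative weights of total at most $2$ on some columns, to *query* them means to request a best response to their normalization. If all weights are zero, the answer is $h_0$. A *$\gamma$-sample* from $\mu$ consists of
$$m_\gamma=\left\lceil 32C_1d\,\gamma^{-1}\log(64/\gamma)\right\rceil$$
independent draws, each with weight $1/m_\gamma$. Here $C_1$ is the constant in (F3) below.

**Locating Nearly Optimal Rows.** The procedure $\mathrm{Locate}(\mu)$ starts with $F_1=\{\emptyset\}$. For $\gamma=1,\frac12,\dots,2\eta$, it performs the following trial $R$ times for each $f\in F_\gamma$:

1. Draw a $\gamma$-sample $A$ and an independent $1$-sample $A'$ from $\mu$.
2. Query the points of $A$ that lie in $f$.
3. Query those points together with all of $A'$.

It then takes $F_{\gamma/2}$ to be a maximal $\gamma/8$-separated subset of the answers from this stage.

**Turning Votes into Rows.** The procedure $\mathrm{Vote}(\mu,P)$ also receives a finite nonempty pool $P\subseteq H$. A subset $f$ of the columns in a sample is a *vote pattern* if some mixture $p$ on $P$ satisfies $|p(y)-\mathbf 1_f(y)|\le1/4$ at every sampled column. For each $\gamma=\frac12,\frac14,\dots,\eta$, the procedure performs $R$ trials. A trial draws a $\gamma$-sample and, for every vote pattern $f$, queries the sample points in $f$.

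We call a row $g$ *$\rho$-representable by $P$ under $\mu$* if some mixture $p$ on $P$ satisfies
$$\mu\{y:|p(y)-\mathbf 1_g(y)|>1/4\}\le\rho. \tag{1}$$

**Looking Back at Several Time Scales.** A *block of height $j$* is an integer interval $\{a3^j,\dots,(a+1)3^j-1\}$. Let $J_j(t)$ be the block of height $j$ containing $t$, and let $J^\circ$ denote the middle third of a block $J$ of positive height. An *$\ell$-look-back at $t$* is a weight vector
$$w=\sum_{j\in S}2^{-a_j}\mathbf 1_{J_j(t)^\circ}.$$
Here $S\subseteq\{1,\dots,\ell\}$ is any set of heights at which $t$ lies in the last third of $J_j(t)$, and the integers $a_j\in\{0,\dots,3\ell\}$ are nondecreasing on $S$. A look-back is supported strictly before $t$. There are at most $2^\ell\cdot2^{4\ell}=32^\ell$ of them, including the zero vector.

**The Learner.** The learner runs for periods $t=0,\dots,3^L-1$, each consisting of $M$ rounds. Let $q_t$ be the average of the distributions seen in period $t$. The first pool is $P_0=\{h_0\}$. Before period $t\ge1$, the learner takes every nonzero $L$-look-back $w$ at $t$, forms
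$$\mu_w=\frac{\sum_s w_sq_s}{\sum_s w_s},$$
and runs $\mathrm{Locate}(\mu_w)$ and $\mathrm{Vote}(\mu_w,P_{t-1})$. It adds all answers to $P_{t-1}$ to obtain $P_t$. During period $t$ it plays a fresh copy of the exponential weights algorithm over $P_t$.

## Theoretical Results

The analysis consists of five theorems:

1. The Noisy Ladder Theorem limits how long sets can be small on the past and large on the future.
2. The Recovery Theorem gives the guarantees of the two procedures.
3. The Convergence Rate Theorem bounds the regret of the learner.
4. The Equilibrium Theorem, our main result, converts this bound into algorithms for games.
5. The Lower Bound Theorem shows which parts of the result cannot be improved.

We use the following published facts. All implicit constants are absolute.

- **(F1)** The Littlestone dimension equals the optimal worst-case number of mistakes of a deterministic online predictor on sequences labeled by a member of the class (Littlestone 1988).
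- **(F2)** A class of VC dimension at most $d$ has at most $\sum_{i\le d}\binom mi$ traces on $m$ points, which is at most $(em/d)^d$ when $m\ge d$ (Sauer 1972). Its $\alpha$-separated subfamilies have size $(2/\alpha)^{O(d)}$ under any distribution (Haussler 1995).
- **(F3)** There is a constant $C_1$ with the following property. For a class of VC dimension at most $d$ and $m\ge C_1d\alpha^{-1}\log(2/\alpha)$ independent draws, with probability at least $1/2$, every member of probability at least $\alpha$ contains at least $\alpha m/2$ draws (Blumer et al. 1989).
- **(F4)** Exponential weights over $N$ experts, with payoffs in $[0,1]$, has average regret at most $\sqrt{\ln N/(2M)}$ over $M$ rounds (Cesa-Bianchi and Lugosi 2006).

**Theorem 1. (Noisy Ladder).** *Let $c_0=1/20000$. There is a constant $C_0$ such that the following holds. Let $\sigma\in(0,1]$, $\ell\ge C_0d\log(2/\sigma)$, and $n=3^\ell$. Let $\mathcal E$ be a class of Littlestone dimension at most $d$. For $0\le s<n$, let $\nu_s$ be a distribution, $r_s\in[0,1]$, and $\rho_s\ge0$, with $\sum_s r_s\ge\sigma n$. Suppose that for every $t<n$ and every $\ell$-look-back $w$ at $t$, some $E\in\mathcal E$ satisfies*
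$$\nu_s(E)\ge r_s\ \text{ for all }s\ge t,\qquad \sum_s w_s\nu_s(E)\le\sum_s w_s\rho_s. \tag{2}$$
*Then $\sum_s\rho_s\ge c_0\sum_s r_s$.*

**PROOF.** Suppose that $\sum\rho_s<c_0\sum r_s$. We will encode too many indices with too few descriptions. Put $\beta=1/100$, and write $r(J)$ and $\rho(J)$ for sums over a block $J$.

*Typical indices.* Draw $t$ with probability proportional to $r_t$, and abbreviate $J_j=J_j(t)$. Each index has probability at most $1/(\sigma n)$. Call a block $J$ *balanced* if $r(J^\circ)\ge r(J)/6$. We claim that each of the following fails with probability at most $1/8$:

- (a) $r(J_j)\ge\sigma|J_j|/8$ for all $j\le\ell$.
- (b) At most $\beta\ell$ of $J_1,\dots,J_\ell$ are unbalanced.
- (c) $\sum_{j=1}^\ell\rho(J_j)/r(J_j)\le8c_0\ell$.

For (a), the maximal blocks violating the inequality are disjoint, so their total $r$-mass is at most $\sigma n/8$.

For (b), the relative entropy of $t$ with respect to the uniform distribution is at most $\ln(1/\sigma)$. By the chain rule, it is the expected sum over $j$ of the relative entropy of the choice among the thirds of $J_j$. By Pinsker's inequality, an unbalanced block contributes at least $2(1/6)^2=1/18$. The expected number of unbalanced blocks is thus at most $18\ln(1/\sigma)$. Markov's inequality proves the claim when $C_0$ is large.

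For (c), each summand has expectation at most $\sum\rho_s/\sum r_s<c_0$, and Markov's inequality applies again.

The set $G$ of indices with $r_t>0$ that satisfy (a)–(c) therefore has size at least $\sigma n/2$.

*A test at each block.* Fix $t\in G$. Let $S$ contain all heights at which $t$ lies in the last third, and set
$$a_j=\lceil\log_2(8r(J_j)/\sigma)\rceil.$$
These integers are nondecreasing. They are nonnegative by (a), and at most $3\ell$ when $C_0$ is large. Let $E_t$ satisfy (2) for this look-back. Since $\sigma/16\le2^{-a_j}r(J_j)\le\sigma/8$, property (c) gives
$$\sum_{j\in S}\frac{\sum_{s\in J_j^\circ}\nu_s(E_t)}{r(J_j)}\le16c_0\ell. \tag{3}$$

For a block $J$, let $\nu_J$ and $\theta_J$ be the averages of $\nu_s$ and $r_s$ over $J^\circ$. If $j\in S$, the block $J=J_j$ is balanced, and $\nu_J(E_t)>\theta_J/2$, then $j$ contributes more than $1/12$ to (3). There are at most $192c_0\ell\le\beta\ell$ such heights. By (a), a balanced $J=J_j$ also has $\theta_J\ge\sigma/16$. Using the first condition in (2), we conclude that at all but $2\beta\ell$ heights the block $J=J_j$ satisfies $\theta_J\ge\sigma/16$ and
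$$\begin{aligned}
t\text{ in the first third of }J&\ \Longrightarrow\ \nu_J(E_t)\ge\theta_J,\\
t\text{ in the last third of }J&\ \Longrightarrow\ \nu_J(E_t)\le\theta_J/2.
\end{aligned} \tag{4}$$

For each block $J$ of positive height, draw $N_0=\lceil2048/(\beta\sigma^2)\rceil$ independent points from $\nu_J$. By Chebyshev's inequality, the sample frequency of $E_t$ differs from $\nu_J(E_t)$ by $\sigma/64$ or more with probability at most $\beta/2$. Hence, for each $t\in G$, with probability at least $1/2$ this happens at no more than $\beta\ell$ of its blocks. Fix samples for which that conclusion holds on a set $G'\subseteq G$ of size at least $\sigma n/4$.

The test at $J$ *rejects* the last third if the sample frequency of $E_t$ exceeds $3\theta_J/4$, and rejects the first third otherwise. By (4), each $t\in G'$ lies in the rejected third at no more than $3\beta\ell$ heights.

*Encoding.* For $t\in G'$, present the samples of $J_\ell,J_{\ell-1},\dots,J_1$, labeled by $E_t$, to the predictor in (F1). Record the positions of its at most $d$ mistakes. Record also the heights at which $t$ lies in the rejected third. At every other height, record one bit selecting between the two remaining thirds.

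This record determines $t$. Indeed, knowing $J_j$ and all earlier labels, we can simulate the predictor on the sample of $J_j$ and recover its labels from the mistake positions. The labels determine the rejected third, and the record then determines $J_{j-1}$.

Since $\sum_{i\le0.03\ell}\binom\ell i\le2^{\ell/4}$, counting records gives
$$\frac{\sigma3^\ell}{4}\le\left(\frac{eN_0\ell}{d}\right)^d2^{5\ell/4}.$$
As $3/2^{5/4}>5/4$, the ratio $z=\ell/d$ satisfies $z\ln(5/4)\le\ln(4/\sigma)+\ln(eN_0z)$. Thus $z=O(\log(2/\sigma))$, which is a contradiction when $C_0$ is large. $\blacksquare$

The passage from a ladder to a tree goes back to Hodges (1981) and is central in Assos et al. (2023). Encoding labels by mistake positions is due to Ben-David, Pál, and Shalev-Shwartz (2009). The form proved here tolerates past errors that are a constant fraction of the future errors, even when both are spread unevenly over time.

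**Theorem 2. (Recovery).** *Fix $\mu$, $P$, and $\delta'\in(0,1)$. For a suitable $R$, the two procedures make $(2/\eta)^{O(d)}\log(2/\delta')$ oracle calls. With probability at least $1-\delta'$, the following hold simultaneously for all $g\in H$ and $\rho\ge0$:*

*(a) Some answer $h$ of $\mathrm{Locate}(\mu)$ satisfies $\mu(g\triangle h)\le4\operatorname{gap}_\mu(g)+6\eta$.*

*(b) If $g$ is $\rho$-representable by $P$ under $\mu$, some answer $h$ of $\mathrm{Vote}(\mu,P)$ satisfies $\mu(g\setminus h)\le4\rho+6\eta$.*

**PROOF.** We first count the queries. Each list $F_\gamma$ has size $(2/\eta)^{O(d)}$ by (F2).

Suppose that the vote patterns shatter $k\ge d$ columns. Every subset of these columns is then within expected Hamming distance $k/4$ of a random row from some mixture, and hence within distance $k/4$ of some row. By Hoeffding's inequality, a Hamming ball of this radius has at most $2^ke^{-k/8}$ elements. Thus $e^{k/8}\le(ek/d)^d$, which forces $k<40d$. By (F2), a $\gamma$-sample has $(2/\gamma)^{O(d)}$ vote patterns. Both procedures therefore make $R(2/\eta)^{O(d)}$ calls.

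*A sampling observation.* Fix $g\in H$, $U\subseteq g$, and $\gamma\in[\eta,1]$. Let $Z$ be a set with $\mu(Z)\le\min\{\gamma,1/2\}$. A $\gamma$-sample $A$ avoids $Z$ with probability at least $e^{-2\gamma m_\gamma}=(\gamma/2)^{O(d)}$. Conditional on this event, its points are independent draws from $\mu(\cdot\mid Z^c)$. Apply (F3) to the class $\{(U\setminus Z)\setminus h:h\in H\}$. With conditional probability at least $1/2$, every member of $\mu$-measure at least $\gamma/32$ has sample weight at least $\gamma/64$.

Now consider any query that includes the weighted points of $A$ in $U$ and is supported inside $g$. The row $g$ misses none of its weight, so every permitted answer $h$ misses weight at most $2\tau<\gamma/64$. On the event just described,
$$\mu((U\setminus Z)\setminus h)<\gamma/32. \tag{5}$$

Fix a maximal $\eta$-separated family $\mathcal N\subseteq H$. It has size $(2/\eta)^{O(d)}$ and is used only in the analysis.

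*Part (a).* We show inductively that each $g\in\mathcal N$ with $\operatorname{gap}_\mu(g)\le\gamma/2$ is within distance $\gamma$ of $F_\gamma$. This is immediate for $\gamma=1$.

For the next stage, let $\operatorname{gap}_\mu(g)\le\gamma/4$, and take $f\in F_\gamma$ within distance $\gamma$ of $g$. Apply the observation with $U=f\cap g$ and $Z=f\setminus g$. When $\gamma=1$, the set $Z$ is empty, so the condition on $\mu(Z)$ holds at every stage. There are two cases.

- If $\mu(g\setminus f)\le\gamma/32$, then (5) shows that the first answer of the trial has $\mu(g\setminus h)\le\gamma/16$.
- Otherwise, all $m_1=O(d)$ points of $A'$ lie in $g\setminus f$ with probability at least $(\gamma/32)^{m_1}$. Condition on this and apply (F3) with $\alpha=1/32$. With probability at least $1/2$, every row missing less than $1/64$ of $A'$ misses less than a $1/32$ fraction of $g\setminus f$. Together with (5), this gives $\mu(g\setminus h)\le\gamma/16$ for the second answer.

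Thus a trial produces such an answer with probability at least $(\gamma/2)^{O(d)}$. For that answer,
$$\mu(g\triangle h)=2\mu(g\setminus h)+\mu(h)-\mu(g)\le\gamma/8+\gamma/4.$$
Passing to $F_{\gamma/2}$ adds at most $\gamma/8$. The induction therefore continues whenever one of the $R$ trials succeeds.

For $g\in\mathcal N$ with $\operatorname{gap}_\mu(g)\le1/4$, choose the smallest power of two $\gamma\ge\max\{\eta,2\operatorname{gap}_\mu(g)\}$. Then $\gamma\le1/2$, so $F_\gamma$ consists of answers, and one of them is within distance $4\operatorname{gap}_\mu(g)+\eta$ of $g$. For larger gaps this bound is trivial. An arbitrary $g\in H$ is within $\eta$ of a member of $\mathcal N$, whose gap is at most $\operatorname{gap}_\mu(g)+\eta$. The triangle inequality gives (a).

*Part (b).* Let $g\in\mathcal N$ be $\gamma$-representable, where $\gamma\in[\eta,1/2]$ is a power of two. Apply the observation with $U=g$ and with $Z$ the set in (1). When the sample avoids $Z$, the trace of $g$ is a vote pattern and is queried. By (5), a trial gives $\mu(g\setminus h)\le2\gamma$ with probability at least $(\gamma/2)^{O(d)}$.

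If an arbitrary $g\in H$ is $\rho$-representable, its neighbor in $\mathcal N$ is $(\rho+\eta)$-representable. When $\rho+\eta\le1/2$, round $\rho+\eta$ up to a power of two. A successful trial then gives $\mu(g\setminus h)\le4(\rho+\eta)+\eta$. When $\rho+\eta>1/2$, the claim is trivial.

Finally, take $R=(2/\eta)^{O(d)}\log(2/\delta')$. Each stage uses fresh randomness. A union bound over $\mathcal N$ and the stages shows that all the required successes occur with probability at least $1-\delta'$. $\blacksquare$

Part (a) recovers the losses of a row although the oracle is only asked for wins. Part (b) needs no near-optimality, so it can be used on short intervals where the target row is far from best.

**Theorem 3. (Convergence Rate).** *There is a constant $c>0$ such that, for all $\varepsilon,\delta\in(0,1)$ and $\tau\le c\varepsilon$, the learner can be tuned to use $(2/\varepsilon)^{O(d)}\log(2/\delta)$ rounds and oracle calls and to have average regret at most $\varepsilon$ with probability at least $1-\delta$.*

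**PROOF.** Put $\kappa=c_0/50$, and let $\eta$ be the largest power of two not exceeding $\kappa^2\varepsilon/12$. The condition $\tau\le\eta/200$ then holds with $c=\kappa^2/4800$. Set
$$\ell_1=\lceil C_0d\log16\rceil,\qquad \ell_2=\lceil C_0d\log(8/\varepsilon)\rceil,\qquad K=\lceil\kappa^{-2}\ln(2/\varepsilon)\rceil,$$
and let $L=\ell_2+K\ell_1=O(d\log(2/\varepsilon))$.

The pair of procedures is run at most $96^L$ times. Take $\delta'=\delta/96^L$ and apply Theorem 2 to each run, conditional on its input. With probability at least $1-\delta$, all its conclusions hold in every run. We assume this from now on. The rest of the argument is deterministic, so it may refer to rows chosen in hindsight.

The number of oracle calls and the size of every pool are bounded in advance by some $N=(2/\varepsilon)^{O(d)}\log(2/\delta)$. Let $M=\lceil2\varepsilon^{-2}\ln N\rceil$ and $V_t=\max_{h\in P_t}q_t(h)$. By (F4), the learner's average payoff in period $t$ is at least $V_t-\varepsilon/2$. For $0\le k\le K$, define
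$$\sigma_k=\max_I\ \max_{g\in H}\ \frac1{|I|}\sum_{t\in I}\bigl(q_t(g)-V_t\bigr),$$
where $I$ ranges over the blocks of periods of height $\ell_2+k\ell_1$. It suffices to prove $\sigma_K\le\varepsilon/2$. Splitting blocks shows that $1\ge\sigma_0\ge\sigma_1\ge\cdots$. By the choice of $K$, it is therefore enough to show that
$$\sigma_k\ge\varepsilon/2\quad\Longrightarrow\quad\sigma_{k+1}\le(1-\kappa^2)\sigma_k. \tag{6}$$

Write $\sigma=\sigma_k\ge\varepsilon/2$, so that $6\eta\le\kappa^2\sigma$. Suppose that a block $I$ and a row $g$ violate (6). Split $I$ into $n=3^{\ell_1}$ consecutive blocks $I_0,\dots,I_{n-1}$ of height $\ell_2+k\ell_1$. Let $\mu_i$ be the average of $q_t$ over $I_i$, and let $P^{(i)}$ be the pool used in the first period of $I_i$. Put
$$e_i=\sigma-\frac1{|I_i|}\sum_{t\in I_i}\bigl(q_t(g)-V_t\bigr).$$
The definition of $\sigma_k$ and the failure of (6) give
$$0\le\operatorname{gap}_{\mu_i}(g)\le e_i,\qquad \frac1n\sum_i e_i<\kappa^2\sigma. \tag{7}$$
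We apply Theorem 1 to the classes $\{g\triangle h:h\in H\}$ and $\{g\setminus h:h\in H\}$. Both have Littlestone dimension at most $d$, because a tree shattered by either becomes a tree shattered by $H$ after exchanging the children of some nodes.

*Step 1: a vote predicts $g$ on some block.* Call $i$ *predictable* if $g$ is $\kappa\sigma$-representable by $P^{(i)}$ under $\mu_i$. Suppose that at least half of the indices are not predictable.

Fix such an index $i$. For each mixture $p$ on $P^{(i)}$, the set in (1) has $\mu_i$-measure greater than $\kappa\sigma$. Conditioning $\mu_i$ on that set gives a distribution $\nu\le\mu_i/(\kappa\sigma)$ with
$$\mathbb E_{h\sim p}\,\nu(g\triangle h)=\mathbb E_{y\sim\nu}|p(y)-\mathbf 1_g(y)|\ge1/4.$$
The mixtures $p$ and the distributions $\nu\le\mu_i/(\kappa\sigma)$ form finite-dimensional polytopes. By the minimax theorem, a single $\nu_i\le\mu_i/(\kappa\sigma)$ has $\nu_i(g\triangle h)\ge1/4$ for all $h\in P^{(i)}$. Set $r_i=1/4$. For predictable $i$, set $\nu_i=\mu_i$ and $r_i=0$. The average of $r_i$ is at least $1/8$.

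Let $w$ be a nonzero $\ell_1$-look-back at any index $i$. Giving weight $w_s$ to every period of $I_s$ produces an $L$-look-back at the first period of $I_i$. The learner therefore ran Locate on $\sum_sw_s\mu_s/\sum_sw_s$. Since $\operatorname{gap}_\mu(g)$ is convex in $\mu$, Theorem 2(a) and (7) give $h\in P^{(i)}$ with
$$\sum_sw_s\nu_s(g\triangle h)\le\sum_sw_s\rho_s,\qquad \rho_s=\frac{4e_s+\kappa^2\sigma}{\kappa\sigma}.$$
The pools only grow, so $\nu_s(g\triangle h)\ge r_s$ for every $s\ge i$. For $w=0$, take $h=h_0$. Thus (2) holds.

By (7), the average of $\rho_s$ is at most $5\kappa$. Theorem 1, with parameter $1/8$, gives $5\kappa\ge c_0/8$, which is false. Hence more than half of the indices are predictable. Also by (7), at most a $2\kappa^2$ fraction have $e_i>\sigma/2$. Fix a predictable $i$ with $e_i\le\sigma/2$.

*Step 2: the prediction yields playable rows.* Let $p$ be a mixture witnessing that $i$ is predictable, and let $Z$ be its set in (1), so $\mu_i(Z)\le\kappa\sigma$. We now apply Theorem 1 to the individual periods of $I_i$, whose height is some $\ell\ge\ell_2$. For $s\in I_i$, take
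$$\nu_s=q_s,\qquad r_s=\max\{0,q_s(g)-V_s\},\qquad \rho_s=4q_s(Z)+\kappa^2\sigma.$$
The average of $r_s$ is at least $\sigma/2\ge\varepsilon/4$. The average of $\rho_s$ is at most $5\kappa\sigma$.

Let $w$ be a nonzero $\ell$-look-back at $t\in I_i$. Then $t$ is not the first period of $I_i$, so $P_{t-1}\supseteq P^{(i)}$. It follows that $g$ is $\mu_w(Z)$-representable by $P_{t-1}$ under $\mu_w$. Theorem 2(b) gives $h\in P_t$ with
$$\sum_sw_sq_s(g\setminus h)\le\sum_sw_s\rho_s.$$
For $s\ge t$ we have $q_s(h)\le V_s$, and hence $q_s(g\setminus h)\ge r_s$. For $w=0$, again take $h_0$.

Theorem 1, with parameter $\varepsilon/4$, now gives $5\kappa\sigma\ge c_0\sigma/2$. This is false, so (6) holds. $\blacksquare$

Comparing optimal values across time scales is an idea from selective prediction (Drucker 2013; Qiao and Valiant 2019). The minimax argument in Step 1 is the one used for hard-core distributions (Impagliazzo 1995). The rate is polynomial because Step 1 uses Theorem 1 at constant accuracy, so each constant-factor improvement costs only $O(d)$ additional heights. The $O(d\log(2/\varepsilon))$ heights needed in Step 2 are paid for once.

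**Theorem 4. (Equilibria from Best Responses).** *Let $\varepsilon,\delta\in(0,1)$, and let all best-response oracles have tolerance $\tau\le c\varepsilon/2$. Each of the following can be achieved with probability at least $1-\delta$.*

*(a) With row and column oracles, an $\varepsilon$-equilibrium can be found using $(2/\varepsilon)^{O(d)}\log(2/\delta)$ calls. The remaining computation, including payoff evaluations, is polynomial in this bound.*

*(b) Suppose that some mixture $p^*$ has $p^*(y)\ge v$ for all $y$. With a row oracle and any verifier, a mixture $p$ with $p(y)\ge v-\varepsilon$ for all $y$ can be found using the same number of calls.*

*(c) Consider a $k$-player game with payoffs in $\{0,1\}$. Suppose that each player's class of winning sets has Littlestone dimension at most $d$, and that each player has an initial strategy and a best-response oracle for distributions over opposing profiles. An $\varepsilon$-coarse correlated equilibrium can be found using $k(2/\varepsilon)^{O(d)}\log(2k/\delta)$ calls.*

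**PROOF.** For (a), we use the conversion of Freund and Schapire (1999). Run the learner with accuracy $\varepsilon/2$. In round $i$, show it the column oracle's response $y_i$ to its mixture $p_i$. Let $\bar p$ be the average mixture, $\bar q$ the empirical distribution of the columns, and $\bar u$ the average of $p_i(y_i)$. Then
$$\min_y\bar p(y)\ge\bar u-\tau\ge\max_h\bar q(h)-\varepsilon/2-\tau,$$
so $(\bar p,\bar q)$ is an $\varepsilon$-equilibrium.

All distributions in this run are supported on the columns $y_i$, so distances can be computed directly. Vote patterns can be enumerated by fixing one label at a time and testing feasibility with a linear program. The bound on their number in Theorem 2 also holds for every prefix of the sample. This gives the claim about computation.

For (b), submit each $p_i$ to the verifier. Stop if it accepts, and otherwise show the counterexample to the learner. If every mixture is rejected, then $\bar u<v-\varepsilon$, whereas
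$$\max_h\bar q(h)\ge\mathbb E_{y\sim\bar q}\,p^*(y)\ge v.$$
The average regret then exceeds $\varepsilon$, which has probability at most $\delta$.

For (c), each player runs the learner with failure probability $\delta/k$ and is shown the product of the other players' current mixtures. Output the average over rounds of the product of all $k$ mixtures. A player's gain from switching to any fixed strategy is at most that player's average regret, and hence at most $\varepsilon$. This is the definition of an $\varepsilon$-coarse correlated equilibrium. $\blacksquare$

Part (a) shows that exponential dependence on $1/\varepsilon$ is unnecessary for every win–lose game of finite Littlestone dimension. Only the learning player's dimension enters the bound, so one may give that role to the player whose dimension is smaller.

**Theorem 5. (Lower Bounds).** *Let $\varepsilon\in(0,1/2)$, $d\ge1$, and $b=\lceil1/\varepsilon\rceil-1$. For each statement below there is a finite game of value $1$, in which both players have Littlestone dimension at most $d$, together with fixed oracles for which the statement holds in every successful run.*

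*(a) With an exact row oracle and a verifier for $v=1$, the task in Theorem 4(b) requires at least $\lfloor b^{(d-1)/4}/2\rfloor$ verifier calls.*

*(b) With exact row and column oracles, finding an $\varepsilon$-equilibrium requires at least $b\,2^{d-1}$ column calls.*

**PROOF.** Both games have rows $0,\dots,n$, where $n$ is the claimed bound and row $0$ is the initial row. We may assume $n\ge1$. Each column has a *level* in $\{1,\dots,n\}$, and row $i$ wins against every column of level at most $i$. In particular, row $n$ always wins. The row oracle returns the row whose index is the largest level in the query. This is an exact best response.

We will arrange that every mixture supported on rows at most $i<n$ is answered by a column of level at most $i+1$, against which its payoff is at most $1-1/b<1-\varepsilon$. A successful output must then use row $n$. The largest known level increases by at most one with each verifier or column call, so $n$ such calls are necessary.

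For (a), the columns are pairs $(t,a)$ with level $t\in\{1,\dots,n\}$ and color $a\in\{1,\dots,b\}$. Choose independent uniform colors $\chi_t(i)$ for all $i<t$. Row $i$ loses to $(t,a)$ exactly when $i<t$ and $\chi_t(i)=a$. Given a mixture whose largest row is $i<n$, the verifier returns $(i+1,a)$ for a color $a$ of greatest mass. That mass is at least $1/b$.

It remains to bound the dimensions. Consider a shattered tree of depth $D=d+1$ for either player, with a witnessing strategy at each leaf. There are at most $2((n+1)nb)^{2^D}$ candidate labelings. In a shattered tree, the leaf labels are distinct, and so are the node labels along each path. The tree therefore requires payoff $0$ at $D2^{D-1}$ distinct row–column pairs. These requirements are either impossible or prescribe that many independent colors. The probability that some such tree is shattered is thus at most
$$2\left((n+1)nb\cdot b^{-D/2}\right)^{2^D}\le2\cdot2^{-2^D}<1,$$
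where we used $(n+1)n\le2n^2\le b^{(d-1)/2}/2$. Fix colors for which there is no such tree.

For (b), put $m=2^{d-1}$ and $n=bm$. There is one column $t$ at each level. Row $i$ loses to it exactly when
$$i<t\quad\text{and}\quad\lfloor i/m\rfloor=\lfloor(t-1)/m\rfloor.$$
On rows at most $i<n$, each column beyond level $i+1$ either beats no row or agrees with column $i+1$. The column oracle can therefore choose an exact best response of level at most $i+1$. The $b$ columns $m,2m,\dots,bm$ together beat all rows below $n$, so this response holds the mixture to payoff at most $1-1/b$.

To bound either player's dimension, predict payoff $1$ until the first mistake. That mistake confines the unknown row or column to a group of at most $m$ candidates. Predicting by majority among the surviving candidates makes at most $d-1$ further mistakes. By (F1), both dimensions are at most $d$. $\blacksquare$

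The games and oracles are fixed in advance, so both bounds apply to randomized algorithms. For $d\ge9$, $\varepsilon\le1/4$, and constant failure probability, Theorems 4(b) and 5(a) determine the oracle complexity of the verifier model as $(2/\varepsilon)^{\Theta(d)}$.

## Conclusions and Future Directions

We have shown that win–lose games of Littlestone dimension $d$ can be solved with $(2/\varepsilon)^{O(d)}$ best responses, improving the previous $2^{O(d/\varepsilon^2)}$ bound. The method also finds coarse correlated equilibria, and its exponent is optimal when the opponent is represented by a verifier. With exact best responses on both sides, a gap remains between $\Omega(2^d/\varepsilon)$ and our upper bound. In particular, we do not know whether $2^{O(d)}\operatorname{poly}(1/\varepsilon)$ calls suffice in that model. Our recovery procedures use binary payoffs and random sampling, so real-valued games and deterministic algorithms are further directions for study.
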